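# On the gap closed by sequential truncation of the multilinear singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vannieuwenhoven, Vandebril and Meerbergen noticed that the error of the sequentially truncated multilinear singular value decomposition (ST-MLSVD) tends to lie midway between the errors of the classical truncation (T-MLSVD) and of an iteratively optimized approximation. We explain this for large tensors of fixed order $d\ge3$ with independent centered Gaussian entries, whose dimensions and target ranks grow proportionally. If the variances are comparable and decrease steadily along every mode, we determine to leading order by how much the T-MLSVD and every ST-MLSVD exceed the globally optimal error. As the discarded fraction of every mode tends to zero, the gains of a processing order and of its reverse add up to the whole gap between the T-MLSVD and the optimum. If the modes are interchangeable, each gain is one half of this gap. The same law holds for constant variances, provided that the discarded fractions are comparable. For constant variances, and for decreasing variances of product form, every order beats the T-MLSVD with probability tending to one, at all fixed truncation ratios. Arbitrary tensors behave differently. The squared error of the best order is at most $\lfloor (d+1)^2/4\rfloor/d$ times that of the T-MLSVD, and this constant is sharp.

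**Key words.** tensor, sequentially truncated higher-order singular value decomposition, processing order, random tensor

**AMS subject classifications.** 15A69, 60B20, 65F99

## 1. Introduction

In this paper, we compare two approximate solutions of the problem

$$e_*:=\min_{P_1,\ldots,P_d}\|\mathcal A-(P_1,\ldots,P_d)\cdot\mathcal A\|_F^2, \tag{1.1}$$

wherein $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ and $P_k$ is an orthogonal projector of rank $r_k$. The T-MLSVD [5] computes every projector from $\mathcal A$. The ST-MLSVD [13, 14] visits the modes in an order $\mathbf p$, and applies each projector before computing the next. We denote their squared errors by $\bar e$ and $\hat e_{\mathbf p}$.

Both errors are at most $d\,e_*$, and Fahrbach and Ghadiri [7] proved that this factor is sharp for both methods. It therefore cannot distinguish them. The inequality $\hat e_{\mathbf p}\le\bar e$ is proved in special cases in [13, Section 6], which also gives a fourth-order tensor on which every order loses. Later accounts note that neither method is necessarily the more accurate [3, 10]. The experiments in [13, Section 7.2] nevertheless show a regularity: the ST-MLSVD recovers about half of the improvement achieved by higher-order orthogonal iteration (HOOI) [6]. At rank $(10,10,10)$, for example, the midpoints of the best and worst orders in [13, Table 7.1] give the fractions $0.41$, $0.44$ and $0.53$ on the three model problems.

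Why one half? To our knowledge, this question has not been studied. We answer it in two random models by analyzing

$$\gamma_{\mathbf p}:=\frac{\bar e-\hat e_{\mathbf p}}{\bar e-e_*}.$$

In both models the entries are independent centered Gaussians. Their variances decrease along every mode (*graded* tensors) or are constant (*flat* tensors). Let $\mathbf p'$ be the reverse of $\mathbf p$. We let the size grow first, and then let the discarded fractions $1-r_k/n_k$ tend to zero, at comparable rates in the flat case. In this limit,

$$\gamma_{\mathbf p}+\gamma_{\mathbf p'}\longrightarrow1. \tag{1.2}$$

The reason is that the T-MLSVD pays a price for every ordered pair of modes $(k,l)$, because it chooses $P_k$ using data that mode $l$ will discard. The ST-MLSVD pays only if $k$ precedes $l$, that is, for half of the pairs. For graded tensors, we obtain the leading terms of $\bar e-e_*$ and $\hat e_{\mathbf p}-e_*$ at all fixed truncation ratios. We also determine how badly the inequality $\hat e_{\mathbf p}\le\bar e$ can fail for the best order, without a random model.

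The closest probabilistic work concerns the recovery of a signal of fixed rank. Hung et al. [8] consider many samples of a matrix of fixed size. They show that jointly optimized subspaces are asymptotically more efficient than separately computed ones, as their Gram matrices contain less noise. The same mechanism is at work here. Lebeau, Chatelain and Couillet [9] analyze the T-MLSVD in a spiked model, and give conditions under which one HOOI iteration suffices asymptotically. In our setting the ranks grow, and no spectral gap separates what is kept from what is discarded.

Section 2 collects preliminaries. In Section 3, we compute the errors on graded tensors, and in Section 4 we deduce the fraction of the gap that is closed. Flat tensors require a different argument, given in Section 5. Section 6 treats the worst case, and Section 7 contains our conclusions.

As in [13], a bar refers to the T-MLSVD and a hat to the ST-MLSVD. The letters $k,l$ denote modes, $[d]=\{1,\ldots,d\}$, and $d\ge3$. In all asymptotic statements, $n_k=\nu_kn$ and $r_k=\alpha_kn_k$ for fixed rationals $\nu_k>0$ and $0<\alpha_k<1$, and $n\to\infty$. We put $\beta_k=1-\alpha_k$ and $\beta=\max_k\beta_k$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $n$. The symbols $O_P$ and $o_P$ denote orders in probability.

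## 2. Preliminaries

### 2.1. The truncations

For square matrices $M_k$, let

$$F(M)=F(M_1,\ldots,M_d):=\langle\mathcal A,(M_1,\ldots,M_d)\cdot\mathcal A\rangle_F .$$

A *projector* in mode $k$ is always orthogonal and of rank $r_k$. The squared error of a tuple $P$ of projectors is $\|\mathcal A\|_F^2-F(P)$. For $J\subset[d]$, the superscript in $F^J$ means that the arguments in the modes of $J$ are replaced by $I$. Let $J_k(\mathbf p)$ be the set of modes that follow $k$ in $\mathbf p$.

The T-MLSVD projector $\bar P_k$ maximizes $F^{[d]\setminus\{k\}}$. The ST-MLSVD projector $\hat P_k$ maximizes $F^{J_k(\mathbf p)}$ with the earlier projectors fixed. A HOOI sweep maximizes $F$ over each $P_k$ in turn. Ties may be broken arbitrarily, except that $\hat P_{p_1}=\bar P_{p_1}$.

### 2.2. Differences of projectors

The following property is elementary.

PROPERTY 2.1. *Let $\Pi=\operatorname{diag}(I_r,0)$, let $P$ be an orthogonal projector of rank $r$, and put $X=P-\Pi$. Then $\|X\|_2\le1$, the block diagonal part of $X$ is $(I-2\Pi)X^2$, and $\sum_jX_{ij}^2=|X_{ii}|$. If $\mu_1\ge\cdots\ge\mu_r\ge\theta\ge\mu_{r+1}\ge\cdots$ and $\eta>0$, then*

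$$\ell:=-\sum_i\mu_iX_{ii}=\sum_i|\mu_i-\theta|\,|X_{ii}|, \tag{2.1}$$

$$\|X\|_F^2\le\#\{i:|\mu_i-\theta|<\eta\}+\ell/\eta. \tag{2.2}$$

*Proof.* In block form, $X^2=P+\Pi-P\Pi-\Pi P=\operatorname{diag}(I-P_{11},P_{22})$, which gives the first claims. Eq. (2.1) follows from $\operatorname{tr}X=0$ and the signs of the $X_{ii}$. Eq. (2.2) follows from $|X_{ii}|\le1$. ∎

### 2.3. Gaussian tensors

We use a standard net bound; cf. [12].

PROPERTY 2.2. *Suppose that a centered Gaussian $d$-linear form, on normed spaces of total dimension $D$, has variance at most $\sigma^2$ on the product of the unit balls. Then its maximal absolute value there has mean $O(\sigma\sqrt D)$.*

*Proof.* Take $1/(2d)$-nets of the balls, with at most $(1+4d)^D$ tuples in all. By multilinearity, the maximum over these tuples is at least half of the full maximum. Now apply the Gaussian maximal inequality. ∎

Let $\mathcal A$ have independent entries $a_x\sim N(0,v_x)$ with $v_x\le C$. We split $F$ into its mean and its fluctuation,

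$$F_0(M):=\sum_xv_x\prod_k(M_k)_{x_kx_k},\qquad H:=F-F_0.$$

LEMMA 2.3 (Uniform fluctuation bound). *Let $\mathcal V_k\subset\mathbb R^{n_k\times n_k}$ be fixed subspaces of total dimension $D$. There is a random variable $\Lambda$ with mean $O(\sqrt{Dn})$ such that, for all $l$ and all $M_k\in\mathcal V_k$,*

$$|H(M)|\le\Lambda\,\|M_l\|_2\prod_{k\ne l}\|M_k\|_F .$$

*Proof.* Fix $l$, and take suprema over the unit balls of the indicated norms. Let $\mathcal A'$ be an independent copy of $\mathcal A$. Then $\mathcal B,\mathcal B'=(\mathcal A\pm\mathcal A')/\sqrt2$ are also independent copies, and

$$\langle\mathcal A,M\cdot\mathcal A\rangle-\langle\mathcal A',M\cdot\mathcal A'\rangle=\langle\mathcal B,M\cdot\mathcal B'\rangle+\langle\mathcal B',M\cdot\mathcal B\rangle .$$

Jensen's inequality gives $\mathbb E\sup|H|\le2\,\mathbb E\sup|\langle\mathcal B,M\cdot\mathcal B'\rangle|$.

Let $b$ be the largest inner product of $\mathcal B'$ with a rank-one tensor of unit norm. By Property 2.2, $\mathbb Eb=O(\sqrt n)$. Contracting $\mathcal B'$ with one row of each $M_k$, $k\ne l$, gives a vector of norm at most $b$ times the product of the row norms. Summing the squares yields $\|M\cdot\mathcal B'\|_F\le b$ on the unit balls. Property 2.2, applied conditionally on $\mathcal B'$, completes the proof. ∎

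Take $D=O(n^2)$ and use $\|M_k\|_F\le\sqrt{n_k}\|M_k\|_2$. Uniformly over matrices of spectral norm at most 2, and for $k\ne l$, we obtain

$$|H(M)|\le O_P(1)\min\left\{n^{d/2+1},\ n^{(d+1)/2}\|M_k\|_F,\ n^{d/2}\|M_k\|_F\|M_l\|_F\right\}, \tag{2.3}$$

wherein the random factor has bounded mean. Being uniform, these bounds apply to matrices that depend on $\mathcal A$.

## 3. Errors on graded tensors

### 3.1. Definition and error formula

DEFINITION 3.1. *Write $v_{iy}$ for the variance of the entry $a_{iy}$ with index $i$ in a given mode and multi-index $y$ in the others. The Gaussian tensor $\mathcal A$ is* graded *if there are constants $c_0,C_0>0$ such that, in every mode, for all $y$ and all $i<j$,*

$$c_0\le v_{iy}\le C_0,\qquad c_0\frac{j-i}n\le v_{iy}-v_{jy}\le C_0\frac{j-i}n .$$

For example, one may sample a positive $C^1$ function on $[0,1]^d$ whose partial derivatives are negative. Since the errors are orthogonally invariant, it suffices that $\mathcal A$ is graded in some orthonormal tensor basis.

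Fix a mode $k$, which we often suppress, and write $r=r_k$. For $J\subset[d]\setminus\{k\}$, let $\Omega^J$ consist of the $y$ with $y_l\le n_l$ for $l\in J$ and $y_l\le r_l$ otherwise. Define

$$\mu_i^J=\sum_{y\in\Omega^J}v_{iy},\qquad V_{ij}^J=\sum_{y\in\Omega^J}v_{iy}v_{jy},\qquad\Delta_{ij}^J=|\mu_i^J-\theta^J|+|\mu_j^J-\theta^J|,$$

with $\theta^J=(\mu_r^J+\mu_{r+1}^J)/2$. Thus $\Delta^J_{ij}=\mu^J_i-\mu^J_j$ for $i\le r<j$. Clearly,

$$|\mu_i^J-\theta^J|\asymp n^{d-2}|i-r-\tfrac12|,\qquad V_{ij}^J\asymp n^{d-1},\qquad\sum_{i\le r<j}\frac{V_{ij}^J}{\Delta_{ij}^J}\asymp\sum_{i\le r<j}\frac n{j-i}\asymp n^2. \tag{3.1}$$

The price of choosing $P_k$ while the modes in $J$ are still untruncated will be

$$\Phi_k(J):=\sum_{i\le r<j}\Delta_{ij}^\emptyset\left[\frac{V_{ij}^J-V_{ij}^\emptyset}{(\Delta_{ij}^J)^2}+V_{ij}^\emptyset\left(\frac1{\Delta_{ij}^\emptyset}-\frac1{\Delta_{ij}^J}\right)^2\right]. \tag{3.2}$$

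Note that $\Phi_k(\emptyset)=0$. For $J\neq\emptyset$ we have $V^J_{ij}-V^\emptyset_{ij}\asymp n^{d-1}$, so that $\Phi_k(J)\asymp n^2$.

THEOREM 3.2 (Excess errors). *Let $\mathcal A$ be graded. Then, for every order $\mathbf p$,*

$$\bar e-e_*=\sum_k\Phi_k([d]\setminus\{k\})+o_P(n^2),\qquad\hat e_{\mathbf p}-e_*=\sum_k\Phi_k(J_k(\mathbf p))+o_P(n^2).$$

*One HOOI sweep, started from either truncation, attains the squared error $e_*+o_P(n^2)$.*

The proof occupies the rest of this section. We show that $F$ is nearly a sum of quadratics, one for each mode, on a region that contains all the relevant maximizers.

### 3.2. Estimates in one mode

Let $\Pi_k=\operatorname{diag}(I_{r_k},0)$, and write $X_k=P_k-\Pi_k$. Decompose the Gram matrix as

$$\Big[\sum_{y\in\Omega^J}a_{iy}a_{jy}\Big]_{ij}=\operatorname{diag}(\mu^J)+E^J .$$

For $i\ne j$, the variance of $E^J_{ij}$ is $V^J_{ij}$. Let $Y^J=Y_k^J$ be the symmetric matrix with entries $E_{ij}^J/\Delta_{ij}^J$ for $i\le r<j$, and with zero diagonal blocks. We use the inner products

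$$\langle X,Y\rangle_J:=\tfrac12\sum_{i,j}\Delta_{ij}^JX_{ij}Y_{ij}.$$

By (3.1), their norms are uniformly equivalent to $\|\cdot\|:=\|\cdot\|_\emptyset$. By (2.1), every projector satisfies

$$-\sum_i\mu_i^JX_{ii}=\|X\|_J^2,\qquad-\sum_iv_{iy}X_{ii}\asymp n^{1-d}\|X\|^2\quad\text{for all }y. \tag{3.3}$$

LEMMA 3.3. *In every mode, the following hold.*

(a) *$\|Y^J\|=O_P(n)$, and any fixed $q\times q$ principal submatrix of $E^J$ has spectral norm $O_P(\sqrt{qn^{d-1}})$.*

(b) *Every projector satisfies $\|X\|_F^2\le Cn^{1-d/2}\|X\|$.*

(c) *There is a projector $Q$ with $\|Q-\Pi-Y^J\|=o_P(n)$.*

*Proof.* (a) The mean of $\|Y^J\|_J^2$ is the sum in (3.1). For a unit vector $\mathbf u$, the form $\mathbf u^TE^J\mathbf u$ is a sum of $O(n^{d-1})$ independent centered squares of Gaussians with bounded variances. Bernstein's inequality on a $1/4$-net with $9^q$ points gives the norm bound.

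(b) By (3.1), at most $C\eta n^{2-d}$ of the $\mu_i^\emptyset$ lie within $\eta$ of $\theta^\emptyset$. Apply (2.2) with $\ell=\|X\|^2$ and $\eta=n^{d/2-1}\|X\|$.

(c) Put $\omega=n^{d-9/8}$ and $Z=[E_{ij}^J/(\Delta_{ij}^J+\omega)]_{i\le r<j}$. The identity

$$\frac1{\Delta_{ij}^J+\omega}=\int_0^\infty e^{-t\omega}e^{-t|\mu^J_i-\theta^J|}e^{-t|\mu^J_j-\theta^J|}\,dt$$

shows that $\|Z\|_2\le\|E^J\|_2/\omega=O_P(n^{9/8-d/2})=o_P(1)$. Let

$$Q=\begin{bmatrix}I\\Z^T\end{bmatrix}(I+ZZ^T)^{-1}\begin{bmatrix}I&Z\end{bmatrix},\qquad\tilde Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}.$$

If $\|Z\|_2\le1$, then $\|Q-\Pi-\tilde Z\|_2\le C\|Z\|_2^2$. Hence,

$$\|Q-\Pi-\tilde Z\|^2\le Cn^d\|Z\|_2^4=O_P(n^{9/2-d})=o_P(n^2).$$

At most $h$ pairs $i\le r<j$ have $j-i=h$, so that

$$\mathbb E\|\tilde Z-Y^J\|_J^2=\sum_{i\le r<j}\frac{V_{ij}^J}{\Delta_{ij}^J}\Big(\frac\omega{\Delta_{ij}^J+\omega}\Big)^2\le Cn\sum_{h\ge1}\min\Big\{1,\frac{n^{7/4}}{h^2}\Big\}=O(n^{15/8}).\qquad∎$$

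### 3.3. A quadratic expansion

Call a random projector *local* if $\|X_k\|=O_P(n)$. It may depend on $\mathcal A$ in any way.

LEMMA 3.4. *If the projectors $P_k$, $k\notin J$, are local, then*

$$F^J(P)-F^J(\Pi)=\sum_{k\notin J}\Big(\|Y_k^J\|_J^2-\|X_k-Y_k^J\|_J^2\Big)+o_P(n^2).$$

*Proof.* Expand $F^J(P)$ multilinearly in $P_k=\Pi_k+X_k$. By (3.3) and Property 2.1, the term that contains only $X=X_k$ equals

$$-\|X\|_J^2+2\langle X,Y^J\rangle_J+\operatorname{tr}\big(E^J(I-2\Pi)X^2\big). \tag{3.4}$$

We must show that the trace is $o_P(n^2)$, and likewise the *mixed* terms, which contain at least two of the $X_k$.

Split $X=X'+X''$, where $X'$ retains the entries with both indices in the window $|i-r-\frac12|\le n^{3/4}$. Both parts have spectral norm at most 2. Lemma 3.3(b) and (3.1) give

$$\|X\|_F^2=O_P(n^{2-d/2}),\qquad\|X''\|_F^2\le Cn^{5/4-d}\|X\|^2=O_P(n^{13/4-d}).$$

Since $d\ge3$, it follows for any $k,l\notin J$ that

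$$n^{d/2}\|X_k''\|_F\|X_l\|_F=O_P(n^{21/8-d/4})=o_P(n^2). \tag{3.5}$$

In the trace, write $X^2=X'^2+X'X''+X''X$. The last two summands contribute $o_P(n^2)$, by (3.5) and $\|E^J\|_2=O_P(n^{d/2})$. The first involves only the window submatrix of $E^J$. By Lemma 3.3(a), it contributes $O_P(n^{d/2-1/8})\|X\|_F^2=O_P(n^{15/8})$.

Next, consider a mixed term containing $X_k$ and $X_l$. In its $F_0$ part, sum over the mode-$k$ index first and use (3.3). The absolute diagonal sum is $\|X_l\|_F^2$ in mode $l$, and $O(n)$ in each remaining mode. This part is thus at most

$$Cn^{1-d}\|X_k\|^2\,\|X_l\|_F^2\,n^{d-2}=O_P(n^{3-d/2})=o_P(n^2).$$

In its $H$ part, split every $X$ as above. The terms containing some $X''$ are $o_P(n^2)$, by (2.3) and (3.5). In the remaining term, every argument lies in the span of $I$, $\Pi$ and the matrices supported on the window. Lemma 2.3, with $D=O(n^{3/2})$, bounds it by

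$$O_P(n^{5/4})\,n^{(d-3)/2}\|X_k\|_F\|X_l\|_F=O_P(n^{7/4}).\qquad∎$$

The next lemma covers the steps of all three algorithms, as well as the global optimum.

LEMMA 3.5 (Location of maximizers). *Let $J$ and $K$ be disjoint sets of modes, and let $P_l$ be local for $l\notin J\cup K$. Suppose that $(P_k)_{k\in K}$ maximizes $F^J$ with those projectors fixed. Then each $P_k$, $k\in K$, is local, and $\|X_k-Y_k^J\|=o_P(n)$.*

*Proof.* Replace the $P_k$, $k\in K$, by the $\Pi_k$, one at a time. The diagonals of the other arguments are nonnegative, and each has sum at least $cn$. By (3.3), $F_0^J$ increases in total by at least $c\sum_{k\in K}\|X_k\|^2$.

On the other hand, uniformly over all tuples of projectors,

$$|H^J(P)-H^J(\Pi)|\le O_P(n)\sum_{l\notin J}\|X_l\|.$$

For the last two terms of (3.4), this follows from Lemma 3.3(a,b). For the mixed terms, it follows from (2.3), Lemma 3.3(b) and $2\|X_k\|_F\|X_l\|_F\le\|X_k\|_F^2+\|X_l\|_F^2$.

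The replacement cannot increase $F^J$. Therefore,

$$c\sum_{k\in K}\|X_k\|^2\le O_P(n)\sum_{k\in K}\|X_k\|+O_P(n^2),$$

which proves locality. Now compare the $P_k$ with the local projectors $Q_k$ of Lemma 3.3(c). Lemma 3.4 yields $\sum_{k\in K}\|X_k-Y_k^J\|_J^2=o_P(n^2)$. ∎

*Proof of Theorem 3.2.* We apply Lemma 3.5 to each maximization in turn. Up to $o_P(n)$ in norm, $X_k$ equals $Y_k^{[d]\setminus\{k\}}$ for the T-MLSVD and $Y_k^{J_k(\mathbf p)}$ for the ST-MLSVD. It equals $Y_k^\emptyset$ for the global optimum, and also after a HOOI sweep. By Lemma 3.4 with $J=\emptyset$, it remains to prove that

$$\|Y_k^J-Y_k^\emptyset\|^2=\sum_{i\le r<j}\Delta_{ij}^\emptyset(Y_{ij}^J-Y_{ij}^\emptyset)^2=\Phi_k(J)+o_P(n^2).$$

As $E_{ij}^\emptyset$ and $E_{ij}^J-E_{ij}^\emptyset$ are independent, the mean of this sum is $\Phi_k(J)$. Each $Y_{ij}^J-Y_{ij}^\emptyset$ is a linear combination of the independent products $a_{iy}a_{jy}$, so its fourth moment is at most nine times its squared variance. The $(i,j)$ summand thus has standard deviation $O(n/(j-i))$. Summands that share no index are independent. The variance of the sum is therefore $O(n\cdot(n\log n)^2)=o(n^4)$. ∎

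## 4. The fraction of the gap that is closed

We can now prove (1.2) for graded tensors. Call the modes *interchangeable* if the $n_k$ are equal, the $r_k$ are equal, and the variances are invariant under permutations of the modes.

THEOREM 4.1 (The one-half law). *Let $\mathcal A$ be graded and let $\beta$ be sufficiently small. For every order $\mathbf p$ with reverse $\mathbf p'$,*

$$\gamma_{\mathbf p}+\gamma_{\mathbf p'}=1+O(\beta)+o_P(1).$$

*If the modes are interchangeable, then $\gamma_{\mathbf p}=\frac12+O(\beta)+o_P(1)$. The constant in $O(\beta)$ depends only on $d$, $c_0$ and $C_0$.*

*Proof.* Put $\beta_J=\sum_{l\in J}\beta_l$. The set $\Omega^J\setminus\Omega^\emptyset$ has $\asymp\beta_J|\Omega^\emptyset|$ elements. All but a fraction $O(\beta)$ of them lie in the disjoint union of the sets $\Omega^{\{l\}}\setminus\Omega^\emptyset$, $l\in J$. By Definition 3.1, uniformly in $i\le r<j$,

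$$\Delta_{ij}^J=(1+O(\beta_J))\Delta_{ij}^\emptyset,\qquad V_{ij}^J-V_{ij}^\emptyset=(1+O(\beta))\sum_{l\in J}(V_{ij}^{\{l\}}-V_{ij}^\emptyset)\asymp\beta_JV_{ij}^\emptyset .$$

The second term in (3.2) is thus $O(\beta_J)$ times the first. Consequently,

$$\Phi_k(J)=(1+O(\beta))\sum_{l\in J}w_{kl},\qquad w_{kl}:=\sum_{i\le r_k<j}\frac{V_{ij}^{\{l\}}-V_{ij}^\emptyset}{\Delta_{ij}^\emptyset}>0 .$$

In Theorem 3.2, the T-MLSVD pays every $w_{kl}$. The order $\mathbf p$ pays those with $k$ before $l$, and $\mathbf p'$ pays exactly the others. This proves the first claim. For interchangeable modes, $\sum_k\Phi_k(J_k(\mathbf p))$ does not depend on $\mathbf p$, which proves the second. ∎

For variances of product form, which correspond to a Kronecker-structured covariance, the formula simplifies at every truncation ratio.

THEOREM 4.2 (Product variances). *Let $\mathcal A$ be graded, with $v_x=\prod_k\lambda_{k,x_k}$ and $\lambda_{k,i}>0$. Put*

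$$\rho_J=\prod_{l\in J}\frac{\sum_{i\le r_l}\lambda_{l,i}}{\sum_i\lambda_{l,i}},\qquad\tau_J=\prod_{l\in J}\frac{\sum_{i\le r_l}\lambda_{l,i}^2}{\sum_i\lambda_{l,i}^2},\qquad\varphi(J)=1-2\rho_J+\frac{\rho_J^2}{\tau_J}.$$

*Then $\Phi_k(J)=\varphi(J)\sum_{i\le r_k<j}V_{ij}^\emptyset/\Delta_{ij}^\emptyset$. There is a $c>0$ such that, with probability tending to one, $\gamma_{\mathbf p}\ge c$ for every order. If $d=3$, the average of $\gamma_{\mathbf p}$ over the six orders lies in $[\frac13,\frac7{12}]$, up to $o_P(1)$.*

*Proof.* Substituting $\Delta^J=\Delta^\emptyset/\rho_J$ and $V^J=V^\emptyset/\tau_J$ in (3.2) gives the formula. Since the $\lambda_{l,i}$ decrease, $\rho_l\le\tau_l\le1$.

Write $\varphi(J)=1-\rho_J(2-x)$ with $x=\rho_J/\tau_J\le1$. Adding $l$ to $J$ multiplies $\rho_J$ by $\rho_l$, and $x$ by at least $\rho_l$. As $\rho_l(2-x\rho_l)\le2-x$, the function $\varphi$ is monotone. The ST-MLSVD therefore pays no more than the T-MLSVD in any mode, and it pays nothing in its last mode. This proves the second claim.

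Finally, let $\mathbf u_l=\rho_l\big(1,\sqrt{1/\tau_l-1}\big)$ and $\mathbf e=(1,0)$. Then $\|\mathbf u_l\|_2\le1$ and $\varphi(J)=\|\bigotimes_{l\in J}\mathbf u_l-\mathbf e^{\otimes|J|}\|_F^2$. The triangle inequality shows that $\sqrt\varphi$ is subadditive. Together with monotonicity, this gives

$$\tfrac12\varphi(\{l,l'\})\le\varphi(\{l\})+\varphi(\{l'\})\le2\varphi(\{l,l'\}).$$

For $d=3$ and a uniformly random order, $J_k(\mathbf p)$ equals $\emptyset,\{l\},\{l'\},\{l,l'\}$ with probabilities $\frac13,\frac16,\frac16,\frac13$. The average price in mode $k$ thus lies between $\frac5{12}$ and $\frac23$ of the T-MLSVD price. ∎

*Example.* Let $d=3$, $n_k=n$, $r_k=n/2$ and $\lambda_{k,i}=2-i/n$. Then $\rho_l\to7/12$ and $\tau_l\to37/56$. For every order,

$$\gamma_{\mathbf p}=\frac23-\frac{\varphi(\{1\})}{3\,\varphi(\{1,2\})}+o_P(1)\longrightarrow0.468\ldots,$$

so the fraction is near one half although half of every mode is discarded. ♦

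## 5. Errors on flat tensors

### 5.1. Error formula

Now let all entries be standard Gaussian, as in the core tensor of the third model problem of [13]. No subspace is preferred, so there is no $\Pi$ to expand around. The differences between the errors will be of order $s:=n^{d/2+1}$.

Let $N=n_1\cdots n_d$, and let $\sigma$ be the semicircle law on $[-2,2]$. Define $\theta(\alpha)$ by $\sigma([\theta(\alpha),2])=\alpha$, and put

$$\zeta(\alpha)=\int_{\theta(\alpha)}^2x\,d\sigma(x),\qquad g_k=\zeta(\alpha_k)\,n_k\sqrt N\prod_{l\ne k}\alpha_l,\qquad\chi_k=\prod_{l\ne k}\alpha_l^{-1}-1 .$$

THEOREM 5.1 (Errors in the flat model). *Let $\mathcal A$ be flat, and put $e_0=\|\mathcal A\|_F^2-r_1\cdots r_d$. Up to terms $o_P(s)$,*

$$e_0-\bar e=\sum_kg_k,\qquad e_0-\hat e_{\mathbf p}=\sum_kg_k\prod_{l\text{ before }k}\alpha_l^{-1/2},\qquad e_0-e_*\le\sum_kg_k\sqrt{1+\chi_k}.$$

*If, in addition, $\beta_k\ge\beta/\kappa$ for all $k$ and $\beta$ is sufficiently small, then*

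$$\bar e-e_*\ge\big(1-O(\beta^{1/6})\big)\sum_kg_k\big(\sqrt{1+\chi_k}-1\big)-o_P(s), \tag{5.1}$$

*with constants depending only on $d$ and $\kappa$.*

We use two classical results. The first is the semicircle law. The empirical spectral law tends to $\sigma$ for a $q\times q$ GOE matrix $W$, normalized by $\mathbb E(\operatorname{tr}WM)^2=2\|M\|_F^2/q$ for symmetric $M$. The same holds for $(GG^T-mI)/\sqrt{qm}$, where $G$ is a standard Gaussian $q\times m$ matrix, $q\to\infty$ and $q/m\to0$ [2]. The second spectral moments have bounded mean. In both cases, the largest $\alpha q$ eigenvalues therefore sum to $q(\zeta(\alpha)+o(1))$, in probability and in mean.

The second is the Sudakov–Fernique inequality [1, Theorem 2.2.3]. If two continuous Gaussian processes on a compact set have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected maxima are ordered in the same way.

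### 5.2. Comparison with a Gaussian process

Expand $H(P)$ in $P_k=\alpha_kI+P_k^\circ$, where $P_k^\circ$ is traceless. The constant term is $O_P(\sqrt N)=o_P(s)$. Let $L(P)$ collect the terms with exactly one $P_k^\circ$, and $R(P)$ those with at least two. The T-MLSVD maximizes $L$, whereas the optimum maximizes $L+R$.

Define $\tilde L=\sum_k\tilde L_k$ and $\tilde R$ in the same way from the centered Gaussian multilinear form on symmetric matrices with covariance $2\prod_k\operatorname{tr}(M_kM_k')$. The next proof uses the interpolation method of Chatterjee [4], in the form developed by Nourdin, Peccati and Viens [11].

LEMMA 5.2. *For every fixed real $t$, $\ \max_P(L+tR)=\mathbb E\max_P(\tilde L+t\tilde R)+o_P(s)$.*

*Proof.* Write $h_P=(L+tR)(P)=\langle\mathcal A,T_P\mathcal A\rangle$. The operator $T_P$ is symmetric and traceless. It is a combination, with bounded coefficients, of at most $2^d$ Kronecker products of contractions. The process $z_P=(\tilde L+t\tilde R)(P)$, taken independent of $\mathcal A$, has covariance $2\operatorname{tr}(T_PT_Q)$.

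Restrict $P$ to a $1/n$-net in the spectral norm, of size $\exp O(n^2\log n)$. By (2.3) and Property 2.2, this changes both expected maxima by $O(s/n)$. On the net, the function $\psi(x)=\lambda^{-1}\log\sum_Pe^{\lambda x_P}$ is within $O(\lambda^{-1}n^2\log n)$ of the maximum, and $\sum_{P,Q}|\partial_P\partial_Q\psi|\le2\lambda$.

Gaussian integration by parts gives $\mathbb E[h_Pf(\mathcal A)]=\mathbb E\langle T_P\mathcal A,\nabla f(\mathcal A)\rangle$. Together with the usual formula for $z$, this yields

$$\frac d{du}\mathbb E\,\psi(\sqrt u\,h+\sqrt{1-u}\,z)=\sum_{P,Q}\mathbb E\Big[\partial_P\partial_Q\psi\cdot\big(\langle\mathcal A,T_PT_Q\mathcal A\rangle-\operatorname{tr}T_PT_Q\big)\Big].$$

The last factor is a bounded combination of values of $H$ at contractions. By (2.3), the derivative is $O(\lambda s)$. With $\lambda=n^{-1/4}$, the expected maxima thus differ by $o(s)$, because $s\ge n^{5/2}$.

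Finally, the gradient of $\max_Ph_P$ has norm $O(\|\mathcal A\|_F)$. By the Gaussian Poincaré inequality, its variance is $O(N)=o(s^2)$. ∎

LEMMA 5.3. *For every fixed $t$,*

$$\mathbb E\max(\tilde L+t\tilde R)\le\sum_kg_k\sqrt{1+t^2\chi_k}+o(s),$$

*with equality for $t=0$. Under the hypotheses of (5.1), there is an $\epsilon=O(\beta^{1/6})$ such that*

$$\mathbb E\max(\tilde L+\tilde R)\ge\sum_kg_k\sqrt{1+(1-\epsilon)^{d-1}\chi_k}-o(s).$$

*Proof.* The processes $\tilde L_1,\ldots,\tilde L_d,\tilde R$ are independent. For tuples $P$ and $Q$, put

$$u_k=\frac{\operatorname{tr}(P_k^\circ Q_k^\circ)}{\alpha_k^2n_k}=u_k^*-\frac{\|P_k-Q_k\|_F^2}{2\alpha_k^2n_k},\qquad u_k^*=\frac{\beta_k}{\alpha_k},$$

so that $|u_k|\le u_k^*$. Up to the common factor $2N\prod_l\alpha_l^2$, the covariance of $\tilde L_k$ is $u_k$, and that of $\tilde R$ is

$$\xi(u)=\prod_k(1+u_k)-1-\sum_ku_k .$$

In particular, we can write $\tilde L_k(P)=g_k\operatorname{tr}(W_kP_k^\circ)/(\zeta(\alpha_k)n_k)$ with independent GOE matrices $W_k$. Let $\tilde L_k'$ and $W_k'$ be independent copies. By the semicircle law,

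$$\mathbb E\max\sum_k(\tilde L_k+t_k\tilde L_k')=\sum_kg_k\sqrt{1+t_k^2}+o(s). \tag{5.2}$$

The polynomial $\xi$ has nonnegative coefficients, and $\partial_k\xi(u^*)=\chi_k$. Integrating along the segment from $u$ to $u^*$ gives

$$\xi(u^*)-\xi(u)\le\sum_k\chi_k(u_k^*-u_k). \tag{5.3}$$

The upper bound follows from the Sudakov–Fernique inequality and (5.2), with $t_k^2=t^2\chi_k$. The case $t=0$ is (5.2) itself.

For the lower bound, let $P^0$ maximize $\tilde L$, and let $0<\epsilon<1$. Let $\mathcal K$ consist of the tuples with $\|P_k-P_k^0\|_F^2\le\epsilon\alpha_k\beta_kn_k/2$ for all $k$. Any two tuples in $\mathcal K$ have $u_k\ge(1-\epsilon)u_k^*$. For them, (5.3) holds in reverse after its right side is multiplied by $(1-\epsilon)^{d-1}$. The Sudakov–Fernique inequality, applied conditionally on $\tilde L$, gives

$$\mathbb E\max(\tilde L+\tilde R)\ge\mathbb E\max_{\mathcal K}\sum_k(\tilde L_k+t_k\tilde L_k'),\qquad t_k^2=(1-\epsilon)^{d-1}\chi_k\le C\beta. \tag{5.4}$$

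We show that the unconstrained maximizer $P^1$ of the last sum lies in $\mathcal K$ with probability tending to one. It is a function of the matrices $W_k+t_kW_k'$, which are independent of the $t_kW_k-W_k'$. Therefore,

$$\operatorname{tr}(W_kP_k^1)=n_k\zeta(\alpha_k)/\sqrt{1+t_k^2}+o_P(n).$$

Since $\zeta(\alpha_k)\le2\beta_k$, we find $\operatorname{tr}W_k(P_k^0-P_k^1)\le C\beta^2n_k+o_P(n)$.

Apply (2.2) in the eigenbasis of $W_k$, with $\eta=\beta^{5/6}$. We have $\theta(\alpha_k)+2=O(\beta^{2/3})$, so the density of $\sigma$ is $O(\beta^{1/3})$ within $\eta$ of $\theta(\alpha_k)$. Hence,

$$\|P_k^1-P_k^0\|_F^2\le C\beta^{7/6}n_k+o_P(n),$$

with $C$ depending only on $d$. As $\beta_k\ge\beta/\kappa$, a sufficiently large multiple $\epsilon$ of $\beta^{1/6}$ has the required property.

The constrained and unconstrained maxima both have second moment $O(s^2)$, so their means differ by $o(s)$. Eqs. (5.2) and (5.4) complete the proof. ∎

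### 5.3. Proof of the error formula

*Proof of Theorem 5.1.* The squared error of $P$ is $e_0-H(P)$. Lemmas 5.2 and 5.3 give $\max L=\sum_kg_k+o_P(s)$. As $\bar P$ maximizes $L$, they also give, for every fixed $t$,

$$tR(\bar P)\le\max(L+tR)-\max L\le Ct^2s+o_P(s).$$

Taking $t$ small and of either sign shows that $R(\bar P)=o_P(s)$. This proves the formula for $\bar e$. The two bounds on $e_*$ follow from the same lemmas with $t=1$, using $\sqrt{1+a\chi}-1\ge a(\sqrt{1+\chi}-1)$ for $0\le a\le1$.

For the ST-MLSVD, assume that $\mathbf p=\langle1,\ldots,d\rangle$. Call random projectors $P_k,\ldots,P_d$ *nearly greedy* if each $P_l$ maximizes $F(I,\ldots,I,P_k,\ldots,P_l,I,\ldots,I)$ up to $o_P(s)$, given its predecessors. We claim that, for flat tensors of any proportions, such projectors satisfy

$$H(I,\ldots,I,P_k,\ldots,P_d)=\sum_{l\ge k}\zeta(\alpha_l)n_l\sqrt{N\alpha_k\cdots\alpha_{l-1}}\;\alpha_{l+1}\cdots\alpha_d+o_P(s).$$

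The case $k=1$ is the desired formula. We use downward induction, starting from $H(I,\ldots,I)=o_P(s)$ for $k=d+1$.

Let $U\Sigma V^T$ be the rank-$r_k$ truncated SVD of the unfolding $\mathcal A_{(k)}$, which has $m=N/n_k$ columns. The semicircle law gives

$$\operatorname{tr}\Sigma^2=\alpha_kN+\zeta(\alpha_k)n_k\sqrt N+o_P(s). \tag{5.5}$$

Apply (2.2) to the eigenvalues of $(\mathcal A_{(k)}\mathcal A_{(k)}^T-mI)/\sqrt N$, with $\ell=o_P(n)$ and arbitrarily small fixed $\eta$. It shows that $\|P_k-UU^T\|_F=o_P(\sqrt n)$. By (2.3), we may replace $P_k$ by $UU^T$ at a cost $o_P(s)$, uniformly in the later projectors.

The matrix $V$ may be taken uniformly distributed. Let $S$ be an independent $r_k\times r_k$ Wishart matrix with $m$ degrees of freedom. Then $S^{1/2}V^T$ is the unfolding of a flat tensor $\mathcal A'$ with $\alpha_kN$ entries. Denote its form by $F'$. Both $\Sigma^2/m$ and $S/m$ tend to $I$ in spectral norm, and hence so does $B=S^{-1/2}\Sigma^2S^{-1/2}$.

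Omit the identities in the first $k-1$ modes. Uniformly over contractions $M=(M_{k+1},\ldots,M_d)$, Eq. (2.3) gives

$$F(UU^T,M)=F'(B,M)=F'(I,M)+m\operatorname{tr}(B-I)\prod_{l>k}\frac{\operatorname{tr}M_l}{n_l}+o_P(s).$$

Taking all $M_l=I$ and comparing with (5.5), we find $m\operatorname{tr}(B-I)=\zeta(\alpha_k)n_k\sqrt N+o_P(s)$. The middle term depends on the later projectors only through their ranks. They are thus nearly greedy for $\mathcal A'$, and the induction hypothesis for $\mathcal A'$ proves the claim. ∎

COROLLARY 5.4. *Let $\mathcal A$ be flat.*

(a) *With probability tending to one, every order beats the T-MLSVD. The leading term of $\bar e-\hat e_{\mathbf p}$ is maximized by sorting the modes by increasing $n_k\zeta(\alpha_k)/(\sqrt{\alpha_k}-\alpha_k)$.*

(b) *Under the hypotheses of (5.1), $\gamma_{\mathbf p}+\gamma_{\mathbf p'}=1+O(\beta^{1/6})+o_P(1)$. If the modes are also interchangeable, then $\gamma_{\mathbf p}=\frac12+O(\beta^{1/6})+o_P(1)$.*

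(c) *For three interchangeable modes with any ratio $\alpha\in(0,1)$, $\ \gamma_{\mathbf p}\ge\dfrac{1+2\sqrt\alpha}{3+3\sqrt\alpha}-o_P(1)$.*

*Proof.* Part (c) and the first claim in (a) follow by substitution in Theorem 5.1. If $k$ and $l$ are adjacent in the order, placing $k$ first is at least as good exactly when $g_k/(\alpha_k^{-1/2}-1)\le g_l/(\alpha_l^{-1/2}-1)$. This is the stated sorting rule.

For (b), we neglect terms $o_P(s)$. The gain $\bar e-\hat e_{\mathbf p}$ is $1+O(\beta)$ times the sum of $g_k\beta_l/2$ over the pairs with $l$ before $k$. The gap $\bar e-e_*$ is $1+O(\beta^{1/6})$ times the same sum over all pairs $k\ne l$. We conclude as in Theorem 4.1. ∎

## 6. The worst case

The fourth-order counterexample in [13, Section 6.1] has $\min_{\mathbf p}\hat e_{\mathbf p}/\bar e\approx1.012$. We now determine the supremum of this ratio. It is $4/3$ for $d=3$ and $3/2$ for $d=4$.

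THEOREM 6.1 (Sharp comparison with the T-MLSVD). *Let $\Gamma_d=\lfloor(d+1)^2/4\rfloor/d$. For every tensor of order $d\ge3$ and every target rank,*

$$\min_{\mathbf p}\hat e_{\mathbf p}\le\frac1{d!}\sum_{\mathbf p}\hat e_{\mathbf p}\le\Gamma_d\,\bar e .$$

*For every $\delta>0$, there are a tensor and a target rank such that $\bar e>0$, no truncation involves a tie, and $\hat e_{\mathbf p}\ge(\Gamma_d-\delta)\bar e$ for all $\mathbf p$.*

### 6.1. The upper bound

*Proof.* Let $\bar\pi_k$ apply $\bar P_k$ in mode $k$. For $S\subset[d]$, put

$$w_S=\Big\|\prod_{k\in S}(1-\bar\pi_k)\prod_{k\notin S}\bar\pi_k\,\mathcal A\Big\|_F^2,$$

so that $\bar e=\sum_{S\ne\emptyset}w_S$. The error $\hat e_{\mathbf p}$ is the sum of the squared norms discarded in the successive steps [13, Theorem 4.1].

If $\mathbf p$ starts with $l$, the first step discards $\sum_{S\ni l}w_S$. The step in mode $k\ne l$ discards no more than $\bar\pi_k$ would. Projections in other modes cannot increase that amount, so it is at most $\|(1-\bar\pi_k)\bar\pi_l\mathcal A\|_F^2$. Therefore,

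$$\hat e_{\mathbf p}\le\sum_{S\ni l}w_S+\sum_{S\not\ni l}|S|\,w_S .$$

After averaging over $l$, the coefficient of $w_S$ is $|S|(d+1-|S|)/d$. It vanishes for $S=\emptyset$ and is at most $\Gamma_d$ otherwise. ∎

### 6.2. A family of counterexamples

As in [7], we use sparse tensors whose Gram matrices are diagonal.

*Proof of sharpness.* Let $b=\lfloor(d+1)/2\rfloor$. Let the family $\mathcal F$ contain $m$ labeled copies of every $b$-subset of $[d]$, and one copy of every singleton. For distinct modes $k,l$, the numbers of members that contain $l$ but not $k$, and that contain both, are

$$u=m\binom{d-2}{b-1}+1\qquad\text{and}\qquad z=m\binom{d-2}{b-2}<u .$$

Fix $0<\epsilon<1-z/u$. Mode $k$ has *light* indices $1,\ldots,u$, a *decoy* index $f$ for every $f\in\mathcal F$ with $k\notin f$, and an index $*$. We define three kinds of weighted cells:

1. for $f\in\mathcal F$ and $i\le u$, a cell of weight $1/u$, with index $i$ in the modes of $f$ and index $f$ elsewhere;
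2. for $f\in\mathcal F$ and $k\notin f$, a cell of weight $1-\epsilon$, with index $f$ in mode $k$ and index $*$ elsewhere;
3. the cell $(*,\ldots,*)$, of weight 3.

The weight of an index is the total weight of the cells through it. Suppose for the moment that truncating a mode deletes its $u$ indices of least weight, together with their cells.

Initially, a light index weighs $1+z/u$, a decoy weighs $2-\epsilon$, and $*$ weighs at least 3. The T-MLSVD thus deletes the light indices in every mode. It loses exactly the cells of the first kind, of total weight $|\mathcal F|$.

An ST-MLSVD that starts in mode $l$ first loses the cells of the first kind with $l\in f$, of total weight $u+z$. In every other mode, the light indices then weigh 1, while exactly $u$ decoys, those with $l\in f$, weigh $1-\epsilon$. These decoys are deleted. Their deletion affects only $*$ in the other modes, so the same happens in every later step. For all orders,

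$$\frac{\hat e_{\mathbf p}}{\bar e}=\frac{u+z+(d-1)u(1-\epsilon)}{m\binom db+d}\longrightarrow\frac bd+\frac{b(d-b)}d=\Gamma_d\qquad(m\to\infty,\ \epsilon\to0).$$

It remains to realize this process by a tensor. Take a prime $q$ exceeding both $d$ and the number of cells, and give the cells distinct labels $h\in\mathbb Z_q$. Replace every index $x$ by the $q$ indices $(x,t)$, $t\in\mathbb Z_q$. Replace the cell $(x_1,\ldots,x_d)$, with label $h$ and weight $w$, by $q$ entries $\sqrt w$ at the positions

$$\big((x_k,\,t+kh)\big)_{k=1}^d,\qquad t\in\mathbb Z_q .$$

Two distinct entries agree in at most one mode, and so differ in at least two. All Gram matrices of unfoldings are therefore diagonal, also after slices have been deleted. The diagonal entry at $(x,t)$ is the current weight of $x$. With $r_k=n_k-qu$, both algorithms act as described, without ties, and both squared errors are multiplied by $q$. ∎

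## 7. Conclusions

For the lightly truncated Gaussian tensors considered here, the gap between the T-MLSVD and the optimum is approximately a sum over ordered pairs of modes. Sequential truncation removes the contributions of half of the pairs. This accounts, in these models, for the fraction observed in [13]. It also shows that the computable quantity $\hat e_{\mathbf p}+\hat e_{\mathbf p'}-\bar e$ estimates the globally optimal error up to a small fraction of the gap. Theorem 6.1 shows that no such rule holds for all tensors.

In both random models the gap is of lower order than the error itself, and our results are asymptotic. They do not cover the first two model problems of [13], whose entries are dependent. For flat tensors at a fixed truncation ratio, we have bounded the optimum but not determined it, so the exact limit of $\gamma_{\mathbf p}$ in that case remains open.
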